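# Near-Optimal Topology Construction for Decentralized Learning with Partial Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized learning with partial differential privacy (DP), two devices may exchange parameters only if they trust each other or both adopt DP. The designer must choose the DP devices, the links and the mixing weights, and the existing method does so without a guarantee. We show that all three can be chosen near-optimally in polynomial time. For every social network, budget $k$ and $\eta\in(0,1]$, our algorithm uses at most $(1+\eta)k$ DP devices and attains an $\Omega(\eta^2)$ fraction of the best spectral gap possible with $k$. This yields a constant-factor approximation of the optimal training cost when untrusted traffic passes through a relay. For prescribed weights, we obtain a constant factor without exceeding the budget. In particular, we give a constant-factor approximation for leader selection, the problem of maximizing the smallest eigenvalue of a grounded Laplacian. In contrast, we prove that under the customary Metropolis weights the best topology on $n$ devices is NP-hard to approximate within $n^{1-\kappa}$, for every fixed $\kappa>0$.**

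## I. Introduction

The speed of decentralized learning is governed by the spectral gap of its communication matrix [2]. In the Social Internet of Things, raw parameters may travel only along social relations, so a poorly connected social network slows training. Ching *et al.* [1] proposed *partial* DP as a remedy: a few devices perturb their parameters, and in return they may communicate with one another. More DP devices give a larger gap but also more noise. The algorithm of [1], BeTTa, searches this trade-off greedily, with Metropolis weights and with the hitting time in place of the gap. How close an efficient algorithm can come to the optimum was left open.

Earlier work treats parts of this question. When the links are given, the best weights solve a semidefinite program (SDP) [3]. When the existing weights are given, links can be added greedily [4] or by subgraph sparsification [5], whose guarantee is quadratic in the optimum. The closest problem on choosing *vertices* is leader selection, also called pinning control: delete $k$ rows and columns of a Laplacian so that the smallest remaining eigenvalue is as large as possible [6]. It is NP-hard [8], and the methods we know of are heuristic or have instance-dependent guarantees [7], [8].

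Choosing devices and weights together is harder than either task alone. A DP device is useful only if heavy links lead to it, and the links serving different DP devices compete for the same unit row sums. We give each candidate a share of the devices and a share of the weights in one SDP. We then round the SDP while controlling both the spectrum and the competition for row sums.

Our contributions are as follows.

1. We approximate the joint choice of DP devices, links and weights within a factor independent of the network (Theorem 1 and Corollary 1).
2. For prescribed weights we meet the budget exactly. To our knowledge, this is the first constant-factor approximation for leader selection under the eigenvalue objective (Theorem 2).
3. We show that the Metropolis rule loses a nearly linear factor and makes the problem inapproximable (Theorem 3).

Several tools are adapted from elsewhere. The relaxation follows the pattern of facility location [9]. The barrier potentials come from [10], [11], and sparsification by small signed reweightings comes from [12], [13]. Local search on a determinant is familiar from rank-revealing factorizations [14].

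## II. Preliminaries and Motivation

### A. Topologies with Partial DP

Let $G_s=(V,E)$ be the social network, with $n=|V|\ge2$. It need not be connected. Let $U\subseteq V$ be a nonempty set of devices eligible for DP.

**Definition 1 (Design).** A design $(S,P)$ consists of a set $S\subseteq U$ of DP devices and a symmetric stochastic matrix $P$. For $u\ne v$, $P_{uv}>0$ is allowed only if $uv\in E$ or $u,v\in S$. The spectral gap $\delta(P)$ is one minus the second largest absolute eigenvalue of $P$. We write $\delta_k^*$ for the largest gap of a design with $|S|\le k$.

**Definition 2 (Training Cost).** Let $\ell_{uv}$ be the time of one exchange between $u$ and $v$, and let $\mathcal L(P)$ be the largest time of a link used by $P$. With $\varphi=|S|/n$ and privacy budget $\epsilon$, the training cost is

$$\mathcal T(S,P)=\frac{\mathcal L(P)}{\delta(P)}\left[1+\Big(\frac{\varphi}{\epsilon\,\delta(P)}\Big)^2\right].\tag{1}$$

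The times are *relayed* if there are uplink times $\rho_u\ge0$ such that $\ell_{uv}\le\rho_u+\rho_v$ for all pairs, with equality when $uv\notin E$.

Cost (1) is objective (13) of [1], with $1/\delta$ restored in place of its hitting-time surrogate. The surrogate is always at least $n-1$, even when $1/\delta$ is constant. We use (1) only as a cost model. Relayed times describe DP devices that send their perturbed messages through an untrusted gateway.

### B. Pinned Networks

For weights $w\in\mathbb R_{\ge0}^E$, let $L_w$ be the Laplacian and $\deg_w$ the weighted degree. Put

$$\mathcal E_w(f)=f^TL_wf=\sum_{ab\in E}w_{ab}(f(a)-f(b))^2,\qquad \mathcal W=\{w\ge0:\deg_w\le1\}.$$

Inequalities between functions are pointwise, and $e_u$ is the indicator of $u$. Let $\Pi$ be the projection orthogonal to the constants, and let $\operatorname{Var}(f)=\|\Pi f\|^2$.

**Definition 3 (Pinned Gaps).** For nonempty $S\subseteq V$, define

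$$\gamma(w,S)=\inf_{f|_S=0,\ f\ne0}\frac{\mathcal E_w(f)}{\operatorname{Var}(f)},\qquad \mu(w,S)=\inf_{f|_S=0,\ f\ne0}\frac{\mathcal E_w(f)}{\|f\|^2}.\tag{2}$$

The first quantity measures connectivity after the DP devices are merged into one node. The second is the smallest eigenvalue of the grounded Laplacian.

**Definition 4 (Capacity).** The capacity of $u$ at scale $\lambda>0$ is

$$c_u=\min\{\mathcal E_w(f)+\lambda\|f\|^2:f(u)=1\}.\tag{3}$$

### C. Approximability of Topology Construction

All unspecified constants are absolute. As is customary, running times count arithmetic operations and treat SDPs as solved exactly.

**Theorem 1 (Joint design).** There is a deterministic polynomial-time algorithm that, given $G_s$, $U$, an integer $k\ge1$ and $\eta\in(0,1]$, returns a design with

$$|S|\le(1+\eta)k,\qquad \delta(P)\ge\Omega(\eta^2)\,\delta_k^*.$$

**Corollary 1 (Training cost).** For relayed times, a design whose cost (1) is within a constant factor of the minimum over all designs can be found in polynomial time.

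**Theorem 2 (Exact budget).** There is a deterministic polynomial-time algorithm that, given any weights $w\ge0$, a set $U$ and an integer $k\ge1$, returns $S\subseteq U$ with $|S|\le k$ and

$$\gamma(w,S)\ge\frac1{2000}\max_{S^*\subseteq U,\ 1\le|S^*|\le k}\gamma(w,S^*).$$

The same statement holds with $\mu$ in place of $\gamma$.

The proofs are in Appendices A–C.

## III. Methodology

### A. The Design of the Joint Algorithm

The algorithm has five steps. The first three find a good design with $O(k)$ DP devices. The last two reduce their number.

*1) Relaxation Step:* Fix a target gap $\lambda$. The variables are $w\in\mathcal W$, a symmetric matrix $Z$, and three objects for each $u\in U$:

- a number $x_u\ge0$, the extent to which $u$ adopts DP;
- a *cell* $z_u\in\mathbb R^V$, the fractions of the devices that $u$ serves, with size $m_u=\sum_vz_u(v)$;
- weights $w^u\in\mathbb R_{\ge0}^E$ reserved for serving this cell.

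The constraints, for all $u\in U$ and $f\in\mathbb R^V$, are

$$\sum_ux_u\le k,\quad 0\le z_u\le x_u,\quad\sum_uz_u\le1,\quad\deg_{w^u}\le x_u,\quad\sum_uw^u\le w,\tag{4}$$

$$\lambda\langle z_u-m_ue_u,f\rangle^2\le m_u\,\mathcal E_{w^u}(f),\tag{5}$$

$$\lambda\operatorname{Var}(f)\le6\,\mathcal E_w(f)+6\lambda\sum_um_uf(u)^2,\tag{6}$$

$$Z\succeq0,\qquad\operatorname{tr}Z\le k,\qquad L_w\succeq\lambda(I-Z).\tag{7}$$

By a Schur complement, (5) is a linear matrix inequality, so this is an SDP of polynomial size. We take the largest feasible power of two $\lambda\in[1/(4n^3),1]$. If there is none, we return $(\emptyset,I)$.

*2) Rounding Step:* We compute multipliers $s_u\ge0$ supported on an ordered set $S_1$ of $O(k)$ devices (Lemma 5). They approximately preserve the matrix

$$K=\sum_{u:\,m_u>0}z_uz_u^T/m_u.$$

*3) Weight Assignment Step:* The weights $\sum_us_uw^u$ may overload some devices, so earlier members of $S_1$ receive priority. Let $D_u$ be the sum of $s_{u'}\deg_{w^{u'}}$ over $u$ and its predecessors $u'$. Set

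$$w'_{ab}=\sum_{u\in S_1}\frac{s_uw^u_{ab}}{(1+\max\{D_u(a),D_u(b)\})^2},\qquad\hat w=w+w'.\tag{8}$$

The denominator enforces the row sums. The rounding ensures that it increases the resistance from each cell to its DP device by only a constant factor.

*4) Anchor Step:* A local search selects a set $R\subseteq S_1$ of *anchors* (Lemma 3). Each anchor lies in its own nearly isolated region, so (7) bounds their number.

*5) Completion Step:* We add at most $\lfloor\eta k/2\rfloor$ devices greedily (Lemma 4) and call the resulting set $S$. The output is $P=I-\frac14(L_{\hat w/2}+L_S)$, where $L_S$ is the Laplacian of the clique on $S$ with weights $1/|S|$.

### B. The Design of the Exact-Budget Algorithm

For prescribed weights, we run the Anchor Step first, on all of $U$. Every feasible solution must spend a device in the region of each anchor, and those devices can be replaced by the anchors simultaneously. An SDP distributes the remaining budget $k-|R|$ fractionally. The Completion Step then rounds it with no excess.

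## IV. Performance Evaluation

Our evaluation is analytical. We compare free weights with the lazy Metropolis rule used in [1], which gives a link $uv$ of the chosen topology the weight $1/(2\max\{\deg u,\deg v\})$.

**Theorem 3 (Metropolis weights).**

1. For every fixed $\kappa>0$, it is NP-hard to approximate within $n^{1-\kappa}$ the largest lazy Metropolis gap of a spanning subgraph of $G_s$. The same holds for the minimum of (1) over lazy Metropolis designs with relayed times.
2. On some networks, free weights give a gap larger by a factor $\Omega(n/\log n)$ than the lazy Metropolis gap of every spanning subgraph.

The proof is in Appendix D. Thus, unless P = NP, no polynomial-time refinement of BeTTa that keeps the Metropolis rule can match Corollary 1, even against Metropolis competitors.

Some constant loss is also necessary for $\mu$ in Theorem 2. In a cubic graph with unit weights, $\mu=3$ if $S\ne V$ is a vertex cover, and $\mu\le2$ if $S$ is not a cover (cf. [8]). Hence a factor below $3/2$ is NP-hard.

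## V. Conclusion

The trade-off between the number of DP devices and the spectral gap can be optimized within constant factors on every social network, provided that the weights are designed together with the topology. Our constants are large and have not been optimized. Two questions remain open: whether Theorem 1 holds with exactly $k$ devices and a constant factor, and whether Corollary 1 extends to arbitrary times on untrusted links.

## Appendix

### A. Basic Lemmas

Below, $\mathcal N(f)$ denotes either $\operatorname{Var}(f)$ or $\|f\|^2$. Components are taken with respect to the links of positive weight. We drop the subscript $w$ when it is clear.

**Lemma 1.** Let $\emptyset\ne S\subseteq U$.

(a) If $(S,P)$ is a design and $w$ is the restriction of $P$ to $E$, then $w\in\mathcal W$ and $\gamma(w,S)\ge\delta(P)$.

(b) If $w\in\mathcal W$, $0<\lambda\le1$ and $\gamma(w,S)\ge\lambda$, then $P=I-\frac14(L_w+L_S)$ gives a design with $\delta(P)\ge\lambda/28$.

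*Proof.* (a) If $f|_S=0$, then $\mathcal E_w(f)=f^T(I-P)f\ge\delta(P)\operatorname{Var}(f)$.

(b) The diagonal entries of $P$ are at least $1/2$, so $P$ is stochastic and positive semidefinite. Shift a given $f$ to have mean zero on $S$, and put $q=\|f\mathbf 1_S\|^2=f^TL_Sf$. Then $\mathcal E_w(f\mathbf 1_S)\le2q$. Applying the hypothesis to $f-f\mathbf 1_S$ and using the triangle inequality gives

$$\sqrt{\lambda\operatorname{Var}(f)}\le\sqrt{\mathcal E_w(f)}+(1+\sqrt2)\sqrt q.$$

Hence $\lambda\operatorname{Var}(f)\le7(\mathcal E_w(f)+q)=28f^T(I-P)f$. □

The next lemma splits any solution into cells.

**Lemma 2.** Let $S\ne\emptyset$ and $\lambda>0$. Suppose that $\lambda\mathcal N(f)\le\mathcal E_w(f)$ whenever $f|_S=0$. Then there are $z_s\ge0$ and $w^s\ge0$, for $s\in S$, that satisfy (5), $\sum_sz_s\le1$, $\sum_sw^s\le w$ and $\lambda m_s\le c_s$. Moreover,

$$\lambda\mathcal N(f)\le6\,\mathcal E_w(f)+6\lambda\sum_{s\in S}m_sf(s)^2\qquad\text{for all }f.\tag{9}$$

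*Proof.* Let $Q=L+\lambda I$. Let $h_s$ agree with $e_s$ on $S$ and satisfy $Qh_s=0$ off $S$, and put $h=\sum_sh_s$. The maximum principle gives $h_s\ge0$ and $h\le1$. Since $Qh_s$ is supported on $S$, where $h=1$,

$$y_s:=(Qh)(s)=h_s^TQh=h_s^TQ\mathbf 1=\lambda\sum_vh_s(v).$$

Replacing $S$ by $\{s\}$ can only increase $h_s$, and it turns $y_s$ into $c_s$. Thus $y_s\le c_s$.

For a given $f$, the function $\tilde f=\sum_sf(s)h_s$ minimizes the form of $Q$ among the functions equal to $f$ on $S$. Expanding this form,

$$\tilde f^TQ\tilde f=\sum_sy_sf(s)^2+\sum_{\{s,s'\}}b_{ss'}(f(s)-f(s'))^2,\qquad b_{ss'}=\sum_vw_{sv}h_{s'}(v).$$

Each $b_{ss'}$ can only increase when $\lambda$ decreases. So the second sum is at most $\mathcal E(f)+\lambda'\|f\|^2$ for every $\lambda'\in(0,\lambda)$, and hence at most $\mathcal E(f)$. Applying the hypothesis to $f-\tilde f$ gives

$$\sqrt{\lambda\mathcal N(f)}\le\sqrt{\mathcal E(f)}+\sqrt{\mathcal E(\tilde f)}+\sqrt\lambda\|\tilde f\|\le(1+\sqrt2)\Big(\mathcal E(f)+\sum_sy_sf(s)^2\Big)^{1/2}.$$

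This proves (9) once we construct cells with $\lambda m_s=y_s$.

On each link $ab$ with $h(b)>h(a)$, send the flow $J_{ab}=w_{ab}(h(b)-h(a))$ from $a$ to $b$. This flow is acyclic. It has supply $\lambda h(v)$ at each $v$ and demand $y_s$ at each $s$. Decompose it into paths, allowing paths of length zero. Let $J^s$ consist of the paths that end at $s$, and let $\lambda z_s(v)$ be the amount they carry from $v$. Then $\sum_sz_s=h\le1$ and $\lambda m_s=y_s$.

Put $w^s_e=w_eJ^s_e/J_e$, with value zero if $J_e=0$. Then $\sum_sw^s\le w$. Since $h$ rises by at most one along a path,

$$\sum_{e:\,w^s_e>0}(J^s_e)^2/w^s_e=\sum_{ab}J^s_{ab}\,|h(b)-h(a)|\le\lambda m_s.$$

The Cauchy–Schwarz inequality now gives $\lambda^2\langle z_s-m_se_s,f\rangle^2\le\lambda m_s\mathcal E_{w^s}(f)$, which is (5). □

For a set $R$ that meets every component and $r\in R$, let $H_r$ agree with $e_r$ on $R$ and satisfy $LH_r=0$ off $R$. Then $H_r\ge0$ and $\sum_rH_r=1$. Hence the functions $g_r=(2H_r-1)_+$ have disjoint supports $A_r$.

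**Lemma 3 (Anchors).** Let $U$ meet every component, let $0<\theta\le1/16$, and take capacities at scale $\lambda$. In polynomial time one can find $R\subseteq U$, meeting every component, such that:

(a) $c_uf(u)^2\le\mathcal E(f)/\theta$ whenever $u\in U$ and $f|_R=0$;

(b) for each $r\in R$, we have $\mathcal E(H_r)\le2\theta c_r$, $\ \mathcal E(g_r)\le8\theta c_r$ and $c_r\le2\lambda\|g_r\|^2$.

*Proof.* Let $\operatorname{cap}(u,R)=\min\{\mathcal E(f):f(u)=1,\ f|_R=0\}$. Start from $R=U$ and apply the following moves while possible:

- remove $u\in R$ if $\operatorname{cap}(u,R\setminus\{u\})>2\theta c_u$;
- add $u\in U\setminus R$ if $\operatorname{cap}(u,R)<\theta c_u$.

The last anchor of a component is never removed. Write $L[V\setminus R]$ for the principal submatrix on $V\setminus R$. By the Schur complement formula, removing $u$ multiplies its determinant by $\operatorname{cap}(u,R\setminus\{u\})$. Thus every move multiplies

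$$\det L[V\setminus R]\Big/\prod_{v\notin R}(\sqrt2\,\theta c_v)$$

by at least $\sqrt2$. By the matrix-tree theorem, Hadamard's inequality and $\lambda\le c_v\le\lambda+\deg_w(v)$, the logarithm of this ratio is polynomially bounded in absolute value. So the search stops in polynomial time.

At termination, (a) and the first bound of (b) hold. The second follows from $\mathcal E(g_r)\le4\mathcal E(H_r)$. Since $g_r(r)=1$, we have $c_r\le8\theta c_r+\lambda\|g_r\|^2$, which gives the third. □

Note that (a) says $c_u\,(L[V\setminus R]^{-1})_{uu}\le1/\theta$ for $u\in U\setminus R$.

**Lemma 4 (Completion).** Let $M\succ0$, let $Y\succeq0$ be diagonal, and suppose that $\operatorname{tr}(YM^{-1})<\tau$. For every integer $j\ge0$, one can find in polynomial time a set $T$ of at most $j$ indices in the support of $Y$ such that

$$f^TYf\le\frac{\tau}{j+1}\,f^TMf\qquad\text{whenever }f|_T=0.$$

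*Proof.* Assume $Y\ne0$. Let $\alpha_i$ be the positive eigenvalues of $Y^{1/2}M^{-1}Y^{1/2}$. Their sum is less than $\tau$, so $M'=M-Y/\tau\succ0$. Put $F=M'^{-1}$. The positive eigenvalues of $Y^{1/2}FY^{1/2}$ are $\beta_i=\alpha_i/(1-\alpha_i/\tau)$.

Deleting row and column $u$ from $M'$ and $Y$ lowers $\operatorname{tr}(YM'^{-1})$ by $(FYF)_{uu}/F_{uu}$. Averaging with weights $Y_{uu}F_{uu}$ shows that some $u$ in the support of $Y$ lowers it by at least

$$\frac{\sum\beta_i^2}{\sum\beta_i}\ge\frac{\sum\alpha_i\beta_i}{\sum\alpha_i}\ge\frac{\sum\alpha_i\beta_i}{\tau}=\sum\beta_i-\sum\alpha_i.$$

The first inequality holds because $\beta_i/\alpha_i$ increases with $\beta_i$. After this deletion the trace is again less than $\tau$.

Perform this step $j$ times, stopping early if $Y$ becomes zero, and then subtract $Y/\tau$ once more. On the remaining indices, $M-(j+1)Y/\tau\succ0$. □

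### B. Proof of Theorem 2

Let $\mathcal N$ be the denominator of the objective in (2). Fix $\lambda>0$, and suppose that some $S^*\subseteq U$ with $1\le|S^*|\le k$ has value at least $\lambda$. Then $S^*$, and hence $U$, meets every component. Apply Lemma 3 with $\theta=1/65$.

*Every region $A_r$ meets $S^*$.* If $|R|=1$, then $A_r=V$. Otherwise, it suffices to show that $\mathcal E(g_r)<\lambda\operatorname{Var}(g_r)$, since then $g_r$ cannot vanish on $S^*$. Let $\bar g$ be the mean of $g_r$.

If $\bar g\le1/2$, then (3) applied to $g_r-\bar g$ gives $\mathcal E(g_r)+\lambda\operatorname{Var}(g_r)\ge c_r/4$. Since $\mathcal E(g_r)<c_r/8$, the claim follows.

If $\bar g>1/2$, put $a=\sum_{r'\ne r}|A_{r'}|$. Then $\operatorname{Var}(g_r)>a/4$. For distinct anchors $r',r''$ we have $H_{r'}^TLH_{r''}=(LH_{r''})(r')\le0$. Since $H_r=1-\sum_{r'\ne r}H_{r'}$, Lemma 3(b) gives

$$\mathcal E(g_r)\le4\mathcal E(H_r)\le4\sum_{r'\ne r}\mathcal E(H_{r'})\le16\theta\lambda a<\lambda a/4.$$

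This proves the claim. Choose $u_r\in S^*\cap A_r$ for each $r$. These devices are distinct, so $|R|\le k$.

*The anchors replace all the $u_r$ at once.* For any functions $f$ and $H$, direct expansion gives

$$\mathcal E(fH)=\sum_{ab\in E}w_{ab}H(a)H(b)(f(a)-f(b))^2+\sum_vf(v)^2H(v)(LH)(v).$$

If $f|_R=0$ and $H=H_r$, the last sum vanishes. Since $\sum_rH_r(a)H_r(b)\le1$, we obtain $\sum_r\mathcal E(fH_r)\le\mathcal E(f)$. Now $H_r(u_r)>1/2$ and Lemma 3(a) give

$$\sum_rc_{u_r}f(u_r)^2\le4\sum_rc_{u_r}(fH_r)(u_r)^2\le\frac4\theta\,\mathcal E(f).\tag{10}$$

*The remaining budget.* Put $j=k-|R|$. Solve the SDP that asks for $x\ge0$ on $U\setminus R$ with $\sum_ux_u\le j$ and

$$\lambda\mathcal N(f)\le6(1+4/\theta)\,\mathcal E(f)+6\sum_ux_uc_uf(u)^2\qquad\text{whenever }f|_R=0.$$

By Lemma 2 and (10), the indicator of $S^*\setminus(R\cup\{u_r:r\in R\})$ is feasible.

Given a solution, let $M=L[V\setminus R]$ and $Y=\operatorname{diag}(x_uc_u)$. Lemma 3(a) gives $\operatorname{tr}(YM^{-1})\le j/\theta$. Apply Lemma 4 with $\tau=(j+1)/\theta$, and let $S=R\cup T$. Then $|S|\le k$, and

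$$\lambda\mathcal N(f)\le6(1+5/\theta)\,\mathcal E(f)=1956\,\mathcal E(f)\qquad\text{whenever }f|_S=0.$$

So for each $\lambda$, the procedure either returns a set of value at least $\lambda/1956$ or shows that the optimum is below $\lambda$. If $|U|\le k$, we simply return $U$. Otherwise a positive optimum lies between $w_{\min}/n^2$ and $2\max_v\deg_w(v)$, where $w_{\min}$ is the least positive weight. Trying a geometric grid of ratio $1.02$ in this range gives the factor $2000$. □

### C. Proofs of Theorem 1 and Corollary 1

We first analyze the Rounding Step. We do not bound the load on every device. We bound its mean square on the route of each selected candidate, at the moment when that candidate receives its priority.

**Lemma 5 (Rounding).** Let $k\ge1$ and $0<\zeta\le1$. Suppose that each of finitely many items $u$ has a vector $a_u$, a number $x_u$, a function $0\le d_u\le x_u$ on $V$, and a probability vector $\pi_u$ on $V$. Put $p_u=x_u+\|a_u\|^2$, and assume

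$$\sum_ua_ua_u^T\preceq I,\qquad\sum_up_u\le3k,\qquad\sum_ud_u\le1.$$

In polynomial time one can find $s\ge0$ with $O(k/\zeta^2)$ nonzero entries, and an order on its support, such that

$$\Big\|\sum_u(s_u-1)a_ua_u^T\Big\|\le\zeta,\qquad\sum_v\pi_u(v)(1+D_u(v))^2\le16\quad\text{if }s_u>0.$$

Here $D_u$ is the sum of $s_{u'}d_{u'}$ over $u$ and its predecessors $u'$.

*Proof.* Items are *live*, *frozen* or *discarded*, and only live items change their multipliers. Initially all items are live, $s=\mathbf 1$ and $t=2/\zeta$. Define

$$X=\sum_u(s_u-1)a_ua_u^T,\qquad\Gamma=(I-t^2X^2)^{-1},\qquad\Phi=\operatorname{tr}(\Gamma-I),$$

$$\xi=\sum_u(s_u-1)d_u,\qquad\psi_u=\sum_v\pi_u(v)\xi(v)^4,\qquad\Psi=\#\{\text{frozen items}\}+\sum_{u\text{ live}}\psi_u.$$

We maintain the invariants

$$\frac1\zeta\le t\le\frac2\zeta,\quad\|tX\|<1,\quad\Phi\le k,\quad\Psi\le k,\quad\sum_us_up_u\le3k,\quad\psi_u\le1\ \text{ for live }u.\tag{11}$$

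Let $N$ be the number of live items. While $N>N_0=C_0k/\zeta^2$, perform the following round. The constant $C_1$ below is chosen first, and $C_0$ is then chosen sufficiently large.

*Move the barrier.* Replace $t$ by $t/(1+\alpha)$, where $\alpha=C_1k/(\zeta^2N^2)$. Let $\Theta=\operatorname{tr}(\Gamma^2-\Gamma)$ at the new $t$. Since $\Phi$ is convex in $t$ and $t\,\partial_t\Phi=2\Theta$, this lowers $\Phi$ by at least $2\alpha\Theta$.

*Choose four items.* The matrix $B=\sum_us_ua_ua_u^T$ satisfies $B\preceq2I$ and $\operatorname{tr}B\le3k$. Using $\Gamma^2-I\preceq2(\Gamma^2-\Gamma)$, we get

$$\operatorname{tr}(B\Gamma)\le5k,\qquad\operatorname{tr}(B\Gamma^2)\le3k+4\Theta.$$

Put $\omega=\sum_{u\text{ live}}\pi_u$, $\ \beta=96k/N\le1$, and $b_u=\sum_v\omega(v)(\xi(v)^2+\beta^2)d_u(v)$. We have $\sum_v\omega(v)=N$, $\ \sum_v\omega(v)\xi(v)^4\le k$ and $\sum_us_ud_u\le1+|\xi|$. Hölder's inequality therefore gives

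$$\sum_us_ub_u\le\sum_v\omega(v)(\xi(v)^2+\beta^2)(1+|\xi(v)|)\le2\sqrt{Nk}+2N\beta^2=O(\sqrt{Nk}).$$

By Markov's inequality, at least half of the live items satisfy all of

$$s_up_u\le\frac{24k}N,\quad s_ua_u^T\Gamma a_u\le\frac{40k}N,\quad s_ua_u^T\Gamma^2a_u\le\frac{8(3k+4\Theta)}N,\quad s_ub_u=O\Big(\sqrt{\tfrac kN}\Big).\tag{12}$$

Take four of them.

*Change their multipliers.* Choose a nonzero $\sigma$ supported on these four items such that $\sum_u\sigma_up_u=0$ and the derivatives of $\Phi$ and $\Psi$ in direction $\sigma$ vanish. These are three homogeneous linear equations, so $\sigma$ exists. Scale it so that $|\sigma_u|\le s_u$ for all four items and $\sigma_u=-s_u$ for at least one. Replace $s$ by $s+\sigma$.

To bound the change in $\Phi$, note that $2\Gamma=(I-tX)^{-1}+(I+tX)^{-1}$. Let $F$ be either of these two inverses before the change. Then $F\preceq2\Gamma$ and $F^2\preceq4\Gamma^2$. With $Y=\sum_u\sigma_ua_ua_u^T$, (12) gives

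$$\|tF^{1/2}YF^{1/2}\|\le640k/(\zeta N)\le1/2.$$

Hence $\|tX\|<1$ is preserved. Since $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$, the change in $\operatorname{tr}F$ exceeds its linear term by at most

$$2t^2\operatorname{tr}(F^2YFY)\le2t^2\Big(\sum_u|\sigma_u|\,a_u^TF^2a_u\Big)\Big(\sum_u|\sigma_u|\,a_u^TFa_u\Big)\le\frac{C_1k(k+\Theta)}{\zeta^2N^2}.$$

The first inequality is Cauchy–Schwarz. The second follows from (12) and fixes $C_1$. The linear terms cancel by the choice of $\sigma$, and the barrier move pays for the term in $\Theta$. Over the whole round, $\Phi$ rises by at most $C_1k^2/(\zeta^2N^2)$.

The change $\Delta=\sum_u\sigma_ud_u$ in $\xi$ satisfies $|\Delta|\le\sum_u|\sigma_u|d_u\le\beta$. By Taylor's theorem,

$$(\xi+\Delta)^4\le\xi^4+4\xi^3\Delta+12(\xi^2+\beta^2)\,\beta\sum_u|\sigma_u|d_u.$$

Sum this against $\omega$. The linear term vanishes, so by (12), $\Psi$ rises by $O((k/N)^{3/2})$.

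*Discard and freeze.* Discard the live items with $s_u=0$. Then freeze the live items with $\psi_u>1$. Neither operation increases $\Psi$. This ends the round.

The number $N$ decreases in every round. Summing over integers $N>N_0$, the total of the $\alpha$'s is $O(1/C_0)$, the total rise of $\Phi$ is $O(k/C_0)$, and the total rise of $\Psi$ is $O(k/\sqrt{C_0})$. For large $C_0$, the invariants (11) follow by induction.

When $N\le N_0$, freeze all remaining live items. At most $N_0+k$ items are then frozen, and $\|X\|<1/t\le\zeta$. Order the items by their time of freezing, breaking ties arbitrarily. When $u$ is frozen, we have $\psi_u^{1/4}\le2$, because $\psi_u\le1$ before the latest change and that change moves $\xi$ by at most one. At the same moment, $D_u\le\sum_{u'}s_{u'}d_{u'}\le1+|\xi|$. Thus the $L^2(\pi_u)$ norm of $1+D_u$ is at most $4$. □

*Proof of Theorem 1.* Assume $\delta_k^*>0$. Then $\delta_k^*\ge1/(2n^3)$, as one sees by giving weight $1/(2n)$ to every link of a connected topology.

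*The SDP is feasible for every $\lambda\le\delta_k^*$.* Take an optimal design, with $S^*\ne\emptyset$ without loss of generality. Lemmas 1(a) and 2 give (4)–(6), with $x=\mathbf 1_{S^*}$ and zero cells and weights outside $S^*$.

The functions that are constant on $S^*$ and orthogonal to $\mathbf 1$ form a subspace of codimension at most $k$. On it, $\mathcal E_w(f)\ge\lambda\|f\|^2$. So $L_w$ has at most $k$ eigenvalues below $\lambda$, and the projection $Z$ onto their eigenvectors satisfies (7). The algorithm therefore obtains a solution with $\lambda\ge\delta_k^*/2$.

*A design with $O(k)$ DP devices.* Keep only the candidates with $m_u>0$. By (5),

$$\lambda m_uf(u)^2\le2\lambda\langle z_u,f\rangle^2/m_u+2\mathcal E_{w^u}(f).$$

Substituting into (6) gives

$$\lambda\operatorname{Var}(f)\le18\,\mathcal E_w(f)+12\lambda f^TKf.\tag{13}$$

If $K=0$, let $S_1$ be any one eligible device and set $w'=0$. Then (15) below already holds.

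Otherwise $\Pi+K\succ0$, and we put $a_u=(\Pi+K)^{-1/2}z_u/\sqrt{m_u}$. Then $\sum_ua_ua_u^T\preceq I$. By (4), $\operatorname{tr}K\le\sum_ux_u\le k$. The largest eigenvalue of $K$ relative to $\Pi+K$ is at most one. The form of $\Pi+K$ dominates that of $I$ on $\mathbf 1^\perp$, so by interlacing the other relative eigenvalues sum to at most $\operatorname{tr}K$. Hence $\sum_u\|a_u\|^2\le k+1\le2k$.

By (5), there is a potential $q_u$ with

$$L_{w^u}q_u=z_u-m_ue_u,\qquad\mathcal E_{w^u}(q_u)\le m_u/\lambda.$$

Draw a link $ab$ with probability proportional to $w^u_{ab}(q_u(a)-q_u(b))^2$, and let $\pi_u$ be the law of a uniformly chosen endpoint. If the energy is zero, choose $\pi_u$ arbitrarily. Apply Lemma 5 with $d_u=\deg_{w^u}$ and $\zeta=1/25$, and let $S_1$ be the support of $s$.

The matrix $K'=\sum_us_uz_uz_u^T/m_u$ satisfies $K'\succeq K-(\Pi+K)/25$. Thus $S_1\ne\emptyset$, and $12K\preceq\frac{25}2K'+\frac12\Pi$. Now (13) gives

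$$\lambda\operatorname{Var}(f)\le36\,\mathcal E_w(f)+25\lambda f^TK'f.\tag{14}$$

The weights $w'$ in (8) belong to $\mathcal W$, because

$$\deg_{w'}(v)\le\sum_{u\in S_1}\frac{s_ud_u(v)}{(1+D_u(v))^2}\le\int_0^\infty\frac{dy}{(1+y)^2}=1.$$

Let $\chi^u_{ab}$ be the denominator in (8). It is at most $(1+D_u(a))^2+(1+D_u(b))^2$, so Lemma 5 gives

$$\sum_{ab}\chi^u_{ab}\,w^u_{ab}(q_u(a)-q_u(b))^2\le32\,m_u/\lambda.$$

If $f(u)=0$, then $\langle z_u,f\rangle=q_u^TL_{w^u}f$. By Cauchy–Schwarz,

$$\frac{\lambda\langle z_u,f\rangle^2}{m_u}\le32\sum_{ab}\frac{w^u_{ab}}{\chi^u_{ab}}(f(a)-f(b))^2.$$

Multiply by $s_u$ and sum over $S_1$. For $f|_{S_1}=0$, this gives $\lambda f^TK'f\le32\,\mathcal E_{w'}(f)$. Together with (14),

$$\gamma(\hat w,S_1)\ge\lambda_1:=\lambda/800,\qquad|S_1|=O(k),\qquad\hat w/2\in\mathcal W.\tag{15}$$

*Reduction to $(1+\eta)k$ devices.* From now on, use the weights $\hat w$ and capacities at scale $\lambda_1$. By (15), $S_1$ meets every component. Apply Lemma 3 with candidate set $S_1$ and $\theta=\eta/64$.

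The vectors $\tilde g_r=g_r/\|g_r\|$ are orthonormal. By (7) and Lemma 3(b),

$$1-\tilde g_r^TZ\tilde g_r\le\mathcal E_{\hat w}(\tilde g_r)/\lambda\le16\theta=\eta/4.$$

Summing over $r$ gives $|R|\le k/(1-\eta/4)\le(1+\eta/2)k$.

Apply Lemma 4 with $M=L_{\hat w}[V\setminus R]$, $\ Y=\operatorname{diag}(c_u\mathbf 1_{S_1}(u))$, $\ \tau=(|S_1|+1)/\theta$ and $j=\lfloor\eta k/2\rfloor$. Its hypothesis follows from Lemma 3(a). The set $S=R\cup T\subseteq U$ has at most $(1+\eta)k$ elements, and $\tau/(j+1)=O(\eta^{-2})$. For $f|_S=0$, Lemma 2 applied to (15) yields

$$\lambda_1\operatorname{Var}(f)\le6\,\mathcal E_{\hat w}(f)+6\sum_{u\in S_1}c_uf(u)^2\le O(\eta^{-2})\,\mathcal E_{\hat w}(f).$$

Lemma 1(b), applied to $\hat w/2$, completes the proof. □

*Proof of Corollary 1.* For each link time $\Lambda$, keep the social links with $\ell_{uv}\le\Lambda$ and the eligible devices with $\rho_u\le\Lambda$. On this instance, compute the best design with $S=\emptyset$ by the SDP of [3]. If an eligible device remains, also run Theorem 1 with $\eta=1$ for every $k\le n$. Return the cheapest design found.

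Consider $\Lambda=\mathcal L(P^*)$ for an optimal design $(S^*,P^*)$. A device of $S^*$ with $\rho_u>\Lambda$ has no untrusted link and can be dropped. So the optimal design is admissible in this instance. One of our designs then has at most $2|S^*|$ DP devices, gap $\Omega(\delta(P^*))$, and link times at most $2\Lambda$. Its cost is $O(\mathcal T(S^*,P^*))$. □

### D. Proof of Theorem 3

Satisfiability is NP-complete for formulas whose clauses have at most three literals, either all positive or all negative [15]. Let such a formula have $m$ variables and clauses in total. Choose $b\ge m$ of the form $2^j-1$. Build $G_s$ from the following parts:

- one device for each variable;
- a *core*, which is a complete binary tree on $b$ devices with root $o$, every one of them adjacent to every variable;
- for each positive clause, a *group* of $b$ devices adjacent only to the variables of that clause;
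- for each negative clause, a complete binary tree on $b$ devices whose root is adjacent to the variables of that clause.

Then $2b\le n\le(m+1)b$.

*Unsatisfiable formulas.* Consider any connected spanning subgraph, and call a variable true if its degree is at least $b/3$. Each positive clause has a true variable, because its group is attached to its variables. Hence some negative clause has only true variables. The Metropolis weight leaving its tree is at most $9/(2b)$, while the indicator $f$ of that tree has $\operatorname{Var}(f)\ge b/2$. Thus $\delta\le9/b^2$.

*Satisfiable formulas.* Fix a satisfying assignment and keep all tree links. Join each true variable to the whole core and each false variable to $o$. Join each group device to one true variable of its clause, and each negative root to one false variable of its clause. Let $\mathcal E$ be the energy of the resulting Metropolis weights.

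Every tree device and every false variable $v$ reaches $o$ through $O(\log n)$ links of weight $\Omega(1/m)$. Therefore

$$(f(v)-f(o))^2\le O(m\log n)\,\mathcal E(f).\tag{16}$$

Every link has weight at least $1/(2n)$. For a true variable $v$, the average of $(f(v)-f(c))^2$ over the core devices $c$ is thus at most $(2n/b)\mathcal E(f)$. So (16) holds for true variables too. The squared differences between the group devices and their variables sum to at most $2n\mathcal E(f)$. Altogether,

$$\operatorname{Var}(f)\le\sum_v(f(v)-f(o))^2\le O(mn\log n)\,\mathcal E(f).$$

The lazy Metropolis matrix is positive semidefinite, so $\delta=\Omega(1/(mn\log n))$.

The two cases differ by a factor $\Omega(n/(m^3\log n))$. This exceeds $n^{1-\kappa}$ when $b$ is a sufficiently large polynomial in $m$. For cost (1), set every social link time to one and every $\rho_u=n^4$. A design with an untrusted link then costs at least $2n^4$, so the same separation holds. This proves part 1.

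For part 2, take the formula $(x)\wedge(\neg x)$. Every Metropolis gap is $O(n^{-2})$. Form the two subgraphs above for $x$ true and for $x$ false, in each case leaving the unsatisfied clause detached. Average their lazy Metropolis matrices. The second matrix gives (16) for all tree devices and for the variable, and the first controls the group. The average therefore has gap $\Omega(1/(n\log n))$. □
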